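# The Cost of Improving Leave-One-Out Bounds for the Crammer-Singer Multiclass Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounds on the leave-one-out (LOO) error of a support vector machine (SVM) are meant to hold for every training set, to cost about one training run, and to follow the LOO error closely. We show that these aims conflict. Consider any deterministic bound that is valid for all kernels and sees only the labels, the trained machine, the kernel diagonal and $q$ kernel matrix-vector products. On every two-class training set of size $l$ whose kernel matrix has bounded condition number, such a bound is at least the Jaakkola-Haussler bound minus $O((q+1)/l)$, once the threshold in the latter is lowered by any fixed fraction. For the Crammer-Singer SVM with a fixed number of classes, we give a single-run bound that is optimal in the same sense up to a factor $4/3$ in its threshold. On an explicit sequence of mixture distributions, with high probability the LOO error is $0$, while every such bound with $q=o(l/\log^8l)$ is at least $1-o(1)$. For arbitrary deterministic subquadratic algorithms a gap of $1/20$ remains on some distributions, unless unsatisfiability of polynomial-size formulas can be certified exponentially faster than by exhaustive search.

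**Keywords** Support vector machine; Leave-one-out error bound; Crammer-Singer multiclass SVM; Oracle complexity

## 1 Introduction

The accuracy of a support vector machine depends on its kernel and its penalty parameter. The leave-one-out error is a classical criterion for choosing them, but its definition calls for $l$ training runs on a sample of size $l$.

Much work has therefore gone into upper bounds that need one run. For two classes there are the bounds of Jaakkola and Haussler [8] and Joachims [9], and the span bound of Vapnik and Chapelle [15], which solves an auxiliary problem for each support vector. Related results appear in [14, 18]. Zhao and Yang [19] proposed a single-run bound for the Crammer-Singer SVM [6]. They argued from experiments that it follows the LOO error at about $1/l$ of the cost. Approximate LOO formulas [13, 16] are often more accurate, but they are not guaranteed upper bounds.

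This leaves open how good a cheap and always valid bound can be. The complexity lower bounds in [2, 3, 4] concern training or evaluating the objective. We know of none for LOO bounds.

We give three results.

- Theorem 3 concerns deterministic bounds that are valid for all kernels and use the kernel matrix through its diagonal and through matrix-vector products. It limits all of them on each individual training set. If the condition number and the number of classes are bounded, each product can remove only $O(1)$ examples from a count of Jaakkola-Haussler type. A substantial improvement then takes $\Omega(l)$ products, whereas training takes $O(\log l)$.
- Corollary 4 gives i.i.d. samples with no LOO errors on which all such bounds with $o(l/\log^8l)$ products are asymptotically vacuous.
- Theorem 6 drops the restriction on access to the data. A valid deterministic subquadratic bound stays at least $1/20$ above the LOO error on some i.i.d. samples, or else unsatisfiability of polynomial-size formulas has a faster nondeterministic algorithm.

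The first two results need no complexity assumption. Their proofs use a resisting oracle [11] and a partition argument of Lovász [10]. The third uses the Merlin-Arthur protocol of Williams [17]. That this protocol obstructs fast derandomization was observed in [17, 5], and that quadratic programs can compute rectifiers in [1]. Our step is to make the LOO folds of a typical random sample play the role of the verifier's coins.

Section 2 recalls the machine. Section 3 derives the limit on LOO bounds, Section 4 compares them with the LOO error on random samples, and Section 5 concludes.

## 2 Crammer-Singer multiclass SVM

Let $T=\{(x_1,y_1),\dots,(x_l,y_l)\}$ with $y_i\in\{1,\dots,k\}$. For a feature map $\Phi$, the kernel matrix is $K_{ij}=(\Phi(x_i)\cdot\Phi(x_j))$. Weight vectors $w_1,\dots,w_k$ give example $i$ the scores and the margin

$$F_i^r=(w_r\cdot\Phi(x_i)),\qquad m_i=F_i^{y_i}-\max_{r\ne y_i}F_i^r .$$

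With $s_+=\max(s,0)$, the machine [6] is the unique solution of

$$\min_w\ \frac12\sum_{r=1}^k\|w_r\|^2+C\sum_{i=1}^l(1-m_i)_+ .\tag{1}$$

Its dual is

$$\max_{\alpha_i\in D_i}\ \sum_i\alpha_i^{y_i}-\frac12\sum_{i,j}K_{ij}\alpha_i^{\mathrm T}\alpha_j,\tag{2}$$

where $D_i=\{a\in R^k:\sum_ra^r=0,\ a^{y_i}\le C,\ a^r\le0\text{ for }r\ne y_i\}$. We view $\alpha$ and $F$ as $l\times k$ matrices, so that $F=K\alpha$. Writing $e_r$ for a coordinate vector, a feasible $\alpha$ is optimal exactly when

$$(e_{y_i}-F_i)^{\mathrm T}(a-\alpha_i)\le0\quad\text{for all }i\text{ and all }a\in D_i.\tag{3}$$

By (3), $\alpha_i=0$ implies $m_i\ge1$. Also, $\alpha_i^r<0$ only if $r$ has the highest score among the wrong classes. Hence

$$\alpha_i^{\mathrm T}F_i=\alpha_i^{y_i}m_i.\tag{4}$$

Let $\chi(K)$ denote the condition number of a positive definite $K$. A projected gradient step for (2) takes $k$ products $Kv$ and shrinks the distance to the solution by the factor $1-1/\chi(K)$. Thus $O(k\chi(K)\log l)$ products reduce this distance by any fixed power of $l$.

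## 3 Derivation of the limit on LOO error bounds

Throughout this section $K$ is positive definite, so (2) has a unique solution $\alpha$.

**Definition 1. (LOO error)** Let $\tilde m_t$ be the margin of $(x_t,y_t)$ under the machine trained without the $t$-th example. Then

$$R_{\rm LOO}(T)=\frac1l\,|\{t:\tilde m_t\le0\}|.$$

The errors constructed below have strictly negative margins, so the treatment of ties does not matter.

**Definition 2. (Valid bound)** Consider a deterministic procedure that receives $C$, the labels, the diagonal of $K$, and the exact $\alpha$ and $F$. It chooses vectors $v_1,\dots,v_q\in R^l$ adaptively, receives the *products* $Kv_1,\dots,Kv_q$, and outputs a number $B(T)$. Its other computation is unlimited. It is a *valid bound* if $B(T)\ge R_{\rm LOO}(T)$ for every positive definite $K$.

A product can supply a kernel column, or one class's part of a dual gradient. The definition therefore allows further training runs by decomposition or gradient methods, on any subsets of the data.

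**Definition 3. (Self-influence count)** For $\alpha_t\ne0$ put

$$a_t=\frac{\|\alpha_t\|^2}{\alpha_t^{y_t}},\qquad \bar a_t=\frac12\Big(\alpha_t^{y_t}+\max_{r\ne y_t}|\alpha_t^r|+\sqrt2\,\|\alpha_t\|\Big).$$

For $\alpha_t=0$ put $a_t=\bar a_t=0$. For an $l\times l$ matrix $H$ and $\rho\ge0$ define

$$J_H(\rho)=\frac1l|\{t:m_t<\rho H_{tt}a_t\}|,\qquad B_0=\frac1l|\{t:m_t\le K_{tt}\bar a_t\}|.\tag{5}$$

For $k=2$ we have $\bar a_t=a_t$, and $B_0$ is the Jaakkola-Haussler bound. For general $k$, (4) shows that $J_K(1)$ is the fraction of examples with $\sum_{i\ne t}K_{ti}\alpha_t^{\mathrm T}\alpha_i<0$. The criterion of [19] is built around this sum, restricted to margin support vectors. We do not rely on that result.

The first lemma encloses the LOO margin from both sides. It adapts the convexity arguments of [8, 14, 18] to (2).

**Lemma 1.** *For every $t$,*

$$m_t-K_{tt}\bar a_t\ \le\ \tilde m_t\ \le\ m_t-\frac{a_t}{(K^{-1})_{tt}}.\tag{6}$$

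**Proof:** Let $\tilde\alpha$ be the dual solution without example $t$, extended by $\tilde\alpha_t=0$. Put $\tilde F=K\tilde\alpha$, $\delta=\alpha-\tilde\alpha$ and $d=F_t-\tilde F_t$.

For $i\ne t$, adding the conditions (3) of the two problems gives $\delta_i^{\mathrm T}(F_i-\tilde F_i)\le0$. Let $\delta^r$ be the $r$-th column of $\delta$. Since $\delta_t=\alpha_t$,

$$\Delta:=\sum_r(\delta^r)^{\mathrm T}K\delta^r=\sum_i\delta_i^{\mathrm T}(F_i-\tilde F_i)\le\alpha_t^{\mathrm T}d.\tag{7}$$

If $\alpha_t=0$, then $\delta=0$ and (6) holds. Assume $\alpha_t\ne0$.

By the Cauchy-Schwarz inequality, $(Kv)_t^2\le K_{tt}\,v^{\mathrm T}Kv$ for every $v$. So $\|d\|^2\le K_{tt}\Delta\le K_{tt}\alpha_t^{\mathrm T}d$, that is,

$$\|d-\tfrac12K_{tt}\alpha_t\|\le\tfrac12K_{tt}\|\alpha_t\|.$$

Hence $(e_{y_t}-e_r)^{\mathrm T}d\le K_{tt}\bar a_t$ for every $r\ne y_t$. This proves the left inequality.

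Similarly $v_t^2\le(K^{-1})_{tt}\,v^{\mathrm T}Kv$, so $\Delta\ge\|\alpha_t\|^2/(K^{-1})_{tt}$. Moreover

$$\alpha_t^{\mathrm T}\tilde F_t=\sum_{r\ne y_t}|\alpha_t^r|(\tilde F_t^{y_t}-\tilde F_t^r)\ge\alpha_t^{y_t}\tilde m_t.$$

With (4) and (7) we obtain $\alpha_t^{y_t}(m_t-\tilde m_t)\ge\|\alpha_t\|^2/(K^{-1})_{tt}$, which is the right inequality. □

The number $1/(K^{-1})_{tt}$ is the squared distance from $\Phi(x_t)$ to the span of the other examples. The next lemma shows that a few products cannot rule out that almost all these distances are nearly maximal.

**Lemma 2.** *Let $H$ be positive definite with condition number $\chi$, let $Q\subseteq R^l$ be a subspace of dimension $n$, and let $0<\varepsilon\le1$. There is a positive definite $H'$ with the same diagonal as $H$ such that $H'v=Hv$ for all $v\in Q$, and*

$$\frac1{(H'^{-1})_{tt}}\ge(1-\varepsilon)H_{tt}\tag{8}$$

*for all but at most $6\chi^4n/\varepsilon^2$ indices $t$.*

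**Proof:** Let $\kappa$ and $\Lambda=\chi\kappa$ be the extreme eigenvalues of $H$. Put $b=\lceil2\chi^2/\varepsilon\rceil\le3\chi^2/\varepsilon$.

Partition the indices into $b$ blocks, possibly empty, so as to minimize the sum of $H_{ij}^2$ over pairs $i\ne j$ in a common block. Let $I(t)$ be the block of $t$. Moving $t$ to another block cannot reduce the sum. Therefore

$$\sum_{j\in I(t)\setminus t}H_{tj}^2\le\frac1b\sum_{j\ne t}H_{tj}^2\le\frac{\Lambda^2}b\le\frac{\varepsilon\kappa^2}2.\tag{9}$$

Write $H-\kappa I$ as the Gram matrix of vectors $g_1,\dots,g_l$. Let $U$ be the span of all sums $\sum_jv_jg_j$ in which $v\in Q$ and $j$ runs over a single block. Then $\dim U\le bn$.

Let $L$ and $E$ be the Gram matrices of the projections of the $g_i$ onto $U$ and $U^\perp$ respectively. Thus $H=\kappa I+L+E$. Obtain $E'$ from $E$ by setting to zero all entries that join different blocks, and define

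$$H'=\kappa I+L+E'.$$

Then $H'\succeq\kappa I$, and the diagonal is unchanged. By the choice of $U$, the matrix $E$ annihilates the restriction of any $v\in Q$ to any block. So $Ev=E'v=0$, and $H'v=Hv$.

Within blocks $H'$ agrees with $H$, and between blocks it agrees with $L$. Let $h_t$ be row $t$ of $H'$ without its diagonal entry. By (9),

$$\|h_t\|^2\le\frac{\varepsilon\kappa^2}2+(L^2)_{tt}.$$

Since $0\preceq L\preceq\Lambda I$ and $L$ has rank at most $bn$, we have $\operatorname{tr}L^2\le\Lambda^2bn$. The number of indices with $(L^2)_{tt}>\varepsilon\kappa^2/2$ is therefore at most $2\chi^2bn/\varepsilon\le6\chi^4n/\varepsilon^2$. For every other index, the Schur complement formula gives

$$\frac1{(H'^{-1})_{tt}}\ge H_{tt}-\frac{\|h_t\|^2}\kappa\ge H_{tt}-\varepsilon\kappa\ge(1-\varepsilon)H_{tt}.\qquad\square$$

The two lemmas give the main theorem.

**Theorem 3.** *Let $k\ge2$, $C>0$ and $0<\varepsilon\le1$. Let $T$ be any training set with a positive definite kernel matrix $K$.*

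*(1) $B_0$ is a valid bound that uses no products. It satisfies $B_0\le J_K(4/3)$, and $B_0\le J_K(1+\varepsilon)$ if $k=2$.*

*(2) Every valid bound that uses $q$ products on $T$ satisfies*

$$B(T)\ \ge\ J_H(1-\varepsilon)-\frac{6\,\chi(H)^4}{\varepsilon^2}\cdot\frac{q+k}l\tag{10}$$

*for $H=K$, and more generally for every positive definite $H\preceq K$.*

**Proof:** (1) Validity follows from (6). Examples with $\alpha_t=0$ have $m_t\ge1$ and are not counted. For the others, put

$$p=\max_{r\ne y_t}\frac{|\alpha_t^r|}{\alpha_t^{y_t}},\qquad s=\sum_{r\ne y_t}\Big(\frac{\alpha_t^r}{\alpha_t^{y_t}}\Big)^2\ge p^2.$$

Then

$$\frac{\bar a_t}{a_t}=\frac{1+p}{2(1+s)}+\frac1{\sqrt{2(1+s)}}\le\frac{1+\sqrt2}4+\frac1{\sqrt2}<\frac43 .$$

For $k=2$ we have $p=s=1$, and the ratio is $1$.

(2) Run the procedure on $T$. Let $Q$ be spanned by its $q$ vectors and the $k$ columns of $\alpha$. Take $H'$ from Lemma 2 and put $K'=K-H+H'\succeq H'$. This is the linear kernel matrix of some $l$ points in $R^l$. Give these points the labels of $T$, and call the resulting set $T'$.

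Because $K'\alpha=K\alpha$, condition (3) shows that $\alpha$ also solves the dual for $T'$, with the same scores. The diagonals of $K$ and $K'$ agree. By induction on the products, the procedure chooses the same vectors on $T'$ and receives the same answers. Hence

$$B(T)=B(T')\ge R_{\rm LOO}(T').$$

Now $(K'^{-1})_{tt}\le(H'^{-1})_{tt}$. By Lemma 1, every index satisfying (8) has LOO margin at most $m_t-(1-\varepsilon)H_{tt}a_t$ in $T'$. This is negative whenever $t$ is counted in $J_H(1-\varepsilon)$. Subtracting the exceptional indices gives (10). □

For two classes and bounded $\chi(K)$, the best value that a valid bound can report with $o(l)$ products thus lies between $J_K(1-\varepsilon)-o(1)$ and $J_K(1+\varepsilon)$. This holds even for a procedure designed for the particular set $T$. The order $l$ cannot be raised, since $l$ products reveal $K$ and hence the exact LOO error.

If $K$ has some large eigenvalues, one may obtain $H$ by capping the eigenvalues at a level $\Lambda$. The limit (10) then applies to the part of $K_{tt}$ that lies below this level.

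## 4 Comparison with the LOO error on random samples

We first show that the gap forced by Theorem 3 can be maximal. Given $l$, put $d=\lfloor l/\log^2l\rfloor$. Draw independently a uniform label $y$, a vector $g\sim N(0,\frac3dI_d)$, and a uniform index $\omega\in\{1,\dots,l^4\}$. Set

$$x=\big(\sqrt{k/l}\;e_y,\ g,\ e_\omega\big).\tag{11}$$

The three parts are a class signal, noise in shared directions, and individual noise.

**Corollary 4.** *Fix $k\ge2$ and $C\ge1/2$. Let $T$ consist of $l$ independent examples from (11), and use the linear kernel. With probability tending to $1$, we have $R_{\rm LOO}(T)=0$, while every valid bound that uses $q$ products satisfies*

$$B(T)\ge1-O\big((q+1)\log^8l\,/\,l\big).$$

**Proof:** The indices $\omega$ are distinct with probability $1-O(l^{-2})$, and we condition on this. Consider a training set of size $l$ or $l-1$. Let $Y$ and $G$ have rows $e_{y_i}^{\mathrm T}$ and $g_i^{\mathrm T}$. Then

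$$K=I+\tfrac klYY^{\mathrm T}+GG^{\mathrm T}.$$

Put $P=G(I+G^{\mathrm T}G)^{-1}G^{\mathrm T}$, so that $0\preceq P\preceq I$ and $(I+GG^{\mathrm T})^{-1}=I-P$. All estimates below hold with probability $1-O(l^{-2})$.

The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+\tau$ of $\sqrt n$ with probability at least $1-2e^{-\tau^2/2}$ [7]. So all eigenvalues of $G^{\mathrm T}G$ equal $(3+o(1))l/d$. Chernoff bounds give $\frac klY^{\mathrm T}Y=I+o(1)$ and $\|g_t\|^2=3+o(1)$ for all $t$. Consequently

$$P_{tt}\le2d/l,\qquad K_{tt}=4+o(1),\qquad\chi(K)=O(\log^2l).$$

The matrix $P$ is independent of $Y$, and its law is invariant under orthogonal conjugation. For a column $v$ of $Y$, the ratio $v^{\mathrm T}Pv/\|v\|^2$ therefore has the law of $P_{11}$. This gives $v^{\mathrm T}Pv\le2d$.

Also $\|Pe_t\|^2\le P_{tt}$, and the part of $Pe_t$ orthogonal to $e_t$ has a uniformly random direction. Concentration on the sphere gives, for all $t$,

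$$|(Pv)_t|\le P_{tt}+O\big(\sqrt{P_{tt}\log l}\big)=o(1).$$

Let $\Pi$ be the projection of $R^k$ onto the vectors with zero sum. Put $Z=(I+\frac klY^{\mathrm T}(I-P)Y)^{-1}=\frac12I+o(1)$. Direct multiplication shows that $K(I-P)YZ=Y$. Hence the matrix

$$\alpha=K^{-1}Y\Pi=(I-P)YZ\Pi$$

has rows $\frac12\Pi e_{y_t}+o(1)$, uniformly in $t$. It is feasible for large $l$. Its scores $F_t=\Pi e_{y_t}$ satisfy (3), so it is the solution.

In particular $m_t=1$ and $a_t=\frac12+o(1)$, which gives $J_K(3/4)=1$. Inequality (10) with $\varepsilon=1/4$ proves the claim about $B$.

Finally, apply these formulas to the set without example $t$. The scores at $x_t$ are

$$\tfrac12\Pi e_{y_t}+o(1)+(G^{\mathrm T}\alpha)^{\mathrm T}g_t .$$

Here $G^{\mathrm T}\alpha=(I+G^{\mathrm T}G)^{-1}G^{\mathrm T}YZ\Pi$. For each column $v$ of $Y$,

$$\|(I+G^{\mathrm T}G)^{-1}G^{\mathrm T}v\|^2\le\frac{v^{\mathrm T}Pv}{\lambda_{\min}(G^{\mathrm T}G)}=O(d^2/l).$$

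Given the other examples, each coordinate of $(G^{\mathrm T}\alpha)^{\mathrm T}g_t$ is thus a centered Gaussian with variance $O(d/l)=O(\log^{-2}l)$. It exceeds $1/8$ in absolute value with probability $O(l^{-2})$. So $\tilde m_t>0$ with probability $1-O(l^{-2})$, and a union bound over $t$ finishes the proof. □

An algorithm that reads the inputs directly is not covered by Definition 2. To treat it, we make the machine evaluate a circuit.

Use the linear kernel, and place the inputs of each class in a separate block of coordinates. Problem (1) then splits into $k$ problems. In the block of class $r$, uniqueness, symmetry and $\sum_sw_s=0$ give $w_r=\frac{k-1}kw$ and $w_s=-\frac1kw$ for $s\ne r$. The margin of an input $z$ in this block is $(w\cdot z)$, where $w$ solves

$$\min_w\ \frac12\|w\|^2+c\sum_i\big(1-(w\cdot z_i)\big)_+,\qquad c=\frac{Ck}{k-1}.\tag{12}$$

Thus $w=\sum_i\beta_iz_i$ with $0\le\beta_i\le c$. Here $\beta_i=c$ if the margin is below $1$, and $\beta_i=0$ if it is above $1$.

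**Definition 4. (Circuit and patterns)** Let $l=4kM$. A *circuit* has inputs $u_1,\dots,u_M$ at level $0$, and gates $g$ at levels $1\le h(g)\le L$. Gate $g$ computes $u_g=(\psi_g)_+$, where $\psi_g$ is an affine form with integer coefficients in variables of lower levels. We require the following.

- The inputs occur only with nonpositive coefficients.
- The absolute values of the coefficients of each $\psi_g$, including the constant, sum to at most an integer $S\ge2$.
- An output gate $o$ at level $L$ takes the value $0$ or $1$ whenever the inputs are nonnegative integers with sum at most $l$.

Put $\Theta=2lS^L$, $\lambda=\Theta^{-3}$ and $\tau=\Theta^{-5}$. For large $M$, choose a positive integer $A$ with $1.4cM\le A^2\le1.6cM$.

The vector $w$ has a coordinate $w_*$ and, for each variable $v$, a coordinate that we write as $\tau^{h(v)+1}u_v$. The *pattern* of an affine function $\varphi=\varphi_0+\sum_v\varphi_vu_v$ is the vector $z$ with $z_*=\varphi_0/A$ and $z_v=\varphi_v\tau^{-h(v)-1}$. Its margin is $\varphi(u)$ whenever $w_*=A$. We use four kinds:

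$$\begin{aligned}
\text{anchor:}\quad&\varphi=1,\\
\text{gate }g:\quad&\varphi=1-\tau^{2h(g)+2}\,\Theta\,(\psi_g-u_g)/c,\\
\text{clamp }j:\quad&\varphi=1-\tau^2\lambda u_j/c,\\
\text{probe }j:\quad&\varphi=\big(\tau^2u_j+\tau^{2L+4}(2u_o-1)\big)/c,
\end{aligned}$$

where $1\le j\le M$.

**Lemma 5.** *Let $M$ be large in terms of $k$ and $C$. Solve (12) on at most $l$ patterns. Suppose they include every gate, at least $1.7M$ anchors, and at most $1.2M$ gates and clamps in total, counted with multiplicity. Let $n_j$ and $n_j'$ be the multiplicities of probe $j$ and clamp $j$. Then:*

*(1) All anchors, gates and clamps have positive margin.*

*(2) If the circuit outputs $1$ on $(n_1,\dots,n_M)$, all probes have positive margin.*

*(3) If it outputs $0$, every probe $j$ with $n_j=0<n_j'$ has negative margin.*

*These statements include patterns absent from the training set.*

**Proof:** A probe lies within $2\tau\Theta S/c\le1/(cl^4)$ of $0$. Every other pattern lies within the same distance of $e_*/A$. Thus $\|w-\sigma e_*/A\|\le l^{-3}$, where $\sigma$ is the sum of the multipliers of the anchors, gates and clamps.

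If $w_*<A$, all anchors have multiplier $c$. Then $\sigma\ge1.7cM$, which forces $w_*>A$. If $w_*>A$, all anchors have multiplier $0$. Then $\sigma\le1.2cM$, which forces $w_*<A$. Hence $w_*=A$.

It follows that probes have margin $o(1)$ and all other patterns have margin $1+o(1)$. This proves (1). The losses of the probes are affine near the solution, so $u$ is a local, and hence global, minimizer of the convex function

$$\begin{aligned}
&\sum_j\tau^2\Big(\frac{u_j^2}2-n_ju_j+\lambda n_j'(u_j)_+\Big)\\
&\quad+\sum_g\tau^{2h(g)+2}\Big(\frac{u_g^2}2+n_g\Theta(\psi_g-u_g)_+\Big)-2\tau^{2L+4}u_o\sum_jn_j.
\end{aligned}$$

Here $n_g\ge1$ is the multiplicity of gate $g$.

Fix all variables but one, $u_v$, and divide by $\tau^{2h(v)+2}$. What remains is the bracket belonging to $v$ plus a convex function with Lipschitz constant at most $\eta=l\tau^2\Theta S<\lambda$. Each bracket is $1$-strongly convex, so this addition moves its minimizer by at most $\eta$.

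For an input, this gives $|u_j-n_j|\le l\lambda+\eta\le2l\lambda$. The added function is nonincreasing, because inputs have nonpositive coefficients. Therefore $u_j\ge0$. If $n_j=0<n_j'$, the right derivative at $0$ is at least $\lambda-\eta>0$, so $u_j=0$ exactly.

For a gate, the bracket is minimized at $(\psi_g)_+$ provided $\psi_g\le\Theta$. In the exact evaluation on $(n_1,\dots,n_M)$, the forms at level $h$ are at most $lS^h\le\Theta/2$. By induction on $h$, the proviso holds and each variable at level $h$ is within $(2S)^h\,2l\lambda<1/4$ of its exact value.

So $2u_o-1$ is positive when the output is $1$ and negative when it is $0$. The formula for the probes now gives (2) and (3). □

**Theorem 6.** *Fix $k\ge2$, a rational $C>0$ and $0<\delta<1$. Let $B$ be a deterministic algorithm that outputs an upper bound on the LOO error for the linear kernel on every training set with rational inputs. Suppose that it runs in time $O(n^{2-\delta})$, where $n$ is the bit length of the set in sparse form. Then at least one of the following holds.*

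*(a) For infinitely many $l$ there is a distribution with inputs in the unit ball such that, with probability tending to $1$ along these $l$, an i.i.d. sample $T$ of size $l$ has LOO error $0$, test error $0$, and $B(T)\ge1/20$.*

*(b) For every fixed integer $\gamma\ge1$, the unsatisfiable Boolean formulas with $\nu$ variables and size at most $\nu^\gamma$ are recognized nondeterministically in time $2^{(1-\delta/2)\nu}\operatorname{poly}(\nu)$.*

**Proof:** Let $\mathcal F$ be a formula of this size over AND, OR and NOT. We may assume that $\nu$ is large and even.

*Step 1: the protocol of [17].* Guess and check a prime $p\in(2^\nu,2^{\nu+1})$, and work modulo $p$. Arithmetize $\mathcal F$ to a polynomial $\hat{\mathcal F}$ of degree at most $\nu^\gamma$. By fast interpolation, compute a vector $\Psi(X)$ of polynomials of degree below $2^{\nu/2}$ that maps each integer $0\le i<2^{\nu/2}$ to its binary digits. The polynomial

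$$R(X)=\sum_{b\in\{0,1\}^{\nu/2}}\hat{\mathcal F}(\Psi(X),b)$$

has degree at most $D=\nu^\gamma2^{\nu/2}$. It vanishes at all these integers exactly when $\mathcal F$ is unsatisfiable.

Guess a polynomial $R'$ of degree at most $D$. Use fast multipoint evaluation to check that it vanishes at these integers, and reject if it does not. Let $N<p$ be the least power of two with $N\ge100D$. For $0\le r<N$, put $V(r)=1$ if $R'(r)=R(r)$, and $V(r)=0$ otherwise.

If $\mathcal F$ is unsatisfiable, the guess $R'=R$ gives $V\equiv1$. If $\mathcal F$ is satisfiable, every surviving guess differs from $R$, so $V=1$ at no more than $N/100$ points.

Repeated squaring and balanced summation give a NOR circuit for $V$ of depth $\operatorname{poly}(\nu)$ and size $s_0=2^{\nu/2}\operatorname{poly}(\nu)$. We pad it so that $s_0\ge N$. The whole step takes time $2^{\nu/2}\operatorname{poly}(\nu)$.

*Step 2: the circuit.* Let $M=\nu^2N\lceil s_0/N\rceil$ and $l=4kM$. The first gate computes

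$$\xi=\Big(lM-\sum_jju_j\Big)_+.$$

The expression in parentheses is nonnegative on the inputs allowed in Definition 4.

Extract the binary digits of $\xi$ from the top. If the current remainder is $\xi'<2^{i+1}$, digit $i$ equals $(\xi'-2^i+1)_+-(\xi'-2^i)_+$. Then evaluate $V(\xi\bmod N)$, using $\operatorname{NOR}(a,b)=(1-a-b)_+$. This is a circuit as in Definition 4, with $s=s_0+O(\log l)$ gates, $S=\operatorname{poly}(l)$ and $L=\operatorname{poly}(\nu)$.

*Step 3: the distribution.* Draw a uniform label, and put a random pattern in its block. Each probe and each clamp has probability $1/(4M)$. Each gate has probability $1/(40s)$, and the anchor has probability $19/40$. All patterns lie in the unit ball.

Call a sample of $l$ such examples *typical* if, in every class:

- each gate occurs between $2$ and $M/s$ times;
- there are at least $1.8M$ anchors, and at most $1.2M$ gates and clamps;
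- at least $0.22M$ indices $j$ have $n_j=1$ and $n_j'\ge1$.

An i.i.d. sample is typical with probability $1-o(1)$. The first two conditions follow from Chernoff bounds, since each gate has mean multiplicity $M/(10s)\ge\nu^2/20$. The last count has mean $(e^{-1}(1-e^{-1})+o(1))M>0.23M$. Replacing one example changes it by at most $2$, so the bounded differences inequality applies.

Only the first gate has more than $O(\log l)$ nonzero coordinates, and it occurs at most $M/s\le2\nu^2$ times per class. All entries have $\operatorname{poly}(\nu)$ bits. So a typical sample has length $2^{\nu/2}\operatorname{poly}(\nu)$, and typicality can be checked within the same time.

*Step 4: the LOO error.* Lemma 5 applies to each class of a typical sample, and still applies after one example is deleted. If $V\equiv1$, every pattern is classified correctly in all these cases. Both the LOO error and the test error are then $0$.

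Suppose instead that $V=1$ at no more than $N/100$ points. Fix a class, and let $\xi$ be the exact value of the first gate on its probe counts. Deleting a copy of probe $j$ changes this value to $\xi+j$. Since $N$ divides $M$, at most $M/100$ indices $j$ have $V((\xi+j)\bmod N)=1$.

By Lemma 5(3), the class contributes at least $0.21M$ LOO errors. Hence $R_{\rm LOO}(T)\ge0.21/4>1/20$ for every typical sample.

*Step 5: the algorithm.* After Step 1, guess a sample $T$ and check that it is typical. Accept if $B(T)<1/20$. This takes time $2^{(1-\delta/2)\nu}\operatorname{poly}(\nu)$. By Step 4 and the validity of $B$, no satisfiable formula is accepted.

If, for every $\gamma$, all but finitely many unsatisfiable formulas are accepted, then (b) holds. Otherwise, for some $\gamma$, there are infinitely many unsatisfiable formulas for which the guess $R'=R$ gives $B(T)\ge1/20$ on every typical sample. Their distributions satisfy (a). □

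Alternative (b) concerns formulas of arbitrary polynomial size. This matters in view of the subexponential algorithm for 3-SAT announced in [12]. We do not know of any algorithm that achieves (b).

## 5 Conclusions

For well-conditioned kernel matrices and $o(l)$ matrix-vector products, the Jaakkola-Haussler bound is essentially the best deterministic two-class bound that is valid for all kernels. The bound $B_0$ plays the same role for the Crammer-Singer SVM with a fixed number of classes, up to a factor $4/3$ in its threshold. This factor applies to the threshold, and not to the number of examples counted. For unrestricted subquadratic algorithms, a constant gap to the LOO error remains on some distributions unless alternative (b) of Theorem 6 holds.

The obstacle is the demand for certainty. Retraining on $O(\varepsilon^{-2})$ random folds estimates the LOO error within $\varepsilon$ at any fixed confidence level. Our results do not restrict such estimates, or approximations without a guarantee. Two questions remain open: the exact optimal threshold for $k\ge3$, and the best cheap bound for singular or nearly singular kernel matrices.
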